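# Nonlinear effects of time-dependent covariates under interval censoring: minimax rates and examination schedules

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the partially linear Cox model for interval-censored data when the covariate with a nonlinear effect is an external process observed in continuous time. Examinations then inform only about integrals of the relative risk along covariate paths, and the estimation problem is ill-posed. We consider $n$ subjects with $K$ roughly evenly spaced examinations each, a spectral condition on the covariate process, and nondegenerate composite Hölder classes whose layers are at least Lipschitz. We determine the minimax rate uniformly in $K$, up to a logarithmic factor. When $K$ is of smaller polynomial order than an explicit threshold, the rate depends only on $nK$ and is polynomially slower than for time-fixed covariates. If the time-fixed rate is faster than $n^{-1/4}$, the covariate law need not be known, and the linear effect has a $\sqrt n$-consistent, asymptotically normal estimator under a non-collinearity condition. We also optimize over all sequential examination schedules with a given budget. For reflected Brownian covariates, equal spacing is optimal up to logarithmic factors. For reflected linear trends with Gaussian slopes and a Hölder effect, it can be polynomially suboptimal. There the best rate is attained, up to a logarithmic factor, by examining only the subjects whose covariates move most slowly.

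**MSC2020 subject classifications:** Primary 62N02, 62G20; secondary 62C20, 62L05.

**Keywords and phrases:** Composite function, interval-censored data, inverse problem, partially linear Cox model, time-dependent covariate.

## 1. Introduction

When a disease can be detected only at an examination, its onset is known only to lie between two visits. Such interval-censored data are the usual outcome of studies with periodic follow-up [15]. Many risk factors change between the visits. Air pollution, for example, is recorded continuously, whereas a participant may be seen once every few years.

Du et al. [5] studied the partially linear Cox model for data with two examinations per subject, and approximated the nonlinear effect by a deep neural network (DNN). They obtained, up to logarithms, the rate $\gamma_n$ that holds over composite Hölder classes for uncensored regression [12] and for right-censored data [21]. Related DNN theory appears in Yuan et al. [19] and Wu and Zhou [17]. These results concern time-fixed covariates. They suggest that interval censoring has no effect on the exponent of the rate, and that further examinations cannot improve it.

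Time-dependent covariates have been treated in two neighbouring settings. With right-censored data, their nonlinear effects can be estimated at the usual nonparametric rates [11]. For linear effects, Zeng et al. [20] developed maximum likelihood estimation under interval censoring, and Sun et al. [14] recently treated panel count data. To our knowledge, no minimax theory covers a nonlinear effect of a time-dependent covariate under interval censoring.

This combination behaves differently. We consider the model

$$\Lambda(t\mid Z,X)=\int_0^t\lambda_0(u)\exp\{\theta_0'Z+g_0(X(u))\}\,du. \tag{1}$$

The value of $X$ at the moment of failure is unknown, and the data inform only about integrals of $e^{g_0}$ along pieces of the path. Recovering $g_0$ is therefore a problem of tomography [8]. Its degree of ill-posedness $\kappa$ is set by the roughness of the paths: $\kappa=1/2$ for linear trends and $\kappa=1$ for Brownian motion. We obtain three groups of results.

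First, for $K$ roughly evenly spaced examinations and covariate processes satisfying a spectral condition with $0<\kappa\le1$, we find the minimax rate up to a logarithmic factor. The result covers the nondegenerate composite classes of [5] whose layers are at least Lipschitz. For an $\alpha$-Hölder function of $r$ variables, $\alpha\ge1$, the rate is

$$n^{-\alpha/(2\alpha+r)}+(nK)^{-\alpha/(2\alpha+2\kappa+r)}.$$

Thus doubling the number of examinations is worth as much as doubling the cohort, until $K$ reaches $n^{2\kappa/(2\alpha+r)}$. A transition of a similar type is known for discretely sampled curves [3].

Second, under the condition $n\gamma_n^4\to0$ of [5], the rate is attained without knowledge of the covariate law. If $Z$ is not collinear with functions of the examination times, $\theta_0$ remains estimable at rate $n^{-1/2}$, even when $g_0$ cannot be estimated at rate $n^{-1/4}$.

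Third, we allow the examinations to be scheduled using all covariate paths and all earlier outcomes. This gains at most logarithmic factors for reflected Brownian covariates. For reflected linear trends and Hölder effects it can gain a power of $n$, which we determine.

Several of our tools have precedents. The final estimation step applies the net method of Klemelä and Mammen [9] separately at each resolution level, in the spirit of [4]. The pilot estimator is a multiscale version of that of Yatracos [18], and we use medians of means [10]. The balancing weights follow the idea of Hirshberg and Wager [7]; see also Gu [6] for the partially linear model. Abraham and Deo [1] gave upper bounds for composite functions in inverse problems arising from partial differential equations. Assouad's method was applied to adaptive designs in [2]. The present problem has a forward operator that changes with $K$, involves an unknown baseline hazard, and is observed through a nonlinear link.

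Section 2 describes the model and the estimators. Section 3 gives their asymptotic properties, Section 4 treats the choice of schedule, and Section 5 lists the limitations. The conditions and all proofs are in the Supplementary material.

## 2. Methodology

### 2.1. Likelihood function and covariate process

Let $T$ be the failure time, $Z\in\mathbb R^p$ a time-fixed covariate, and $X=\{X(t):0\le t\le1\}$ an external covariate with càdlàg paths in $[0,1]^r$. Examinations take place at $0=U_0<U_1<\dots<U_K\le1$. Put

$$U=(U_1,\dots,U_K),\quad W=(Z,X,U),\quad I_l=(U_{l-1},U_l],\quad D_l=1(T\in I_l).$$

We observe $n$ independent copies of $(W,D_1,\dots,D_K)$. The case II data of [5] correspond to $K=2$.

For $\tau=(\theta,g,\lambda)$, let $\Lambda(t)=\int_0^t\lambda$ and

$$\mu_l(\tau)=\int_{I_l}\lambda(t)e^{\theta'Z+g(X(t))}dt,\qquad S_l(\tau)=\exp\Big\{-\sum_{i\le l}\mu_i(\tau)\Big\}.$$

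One subject contributes $S_K^{1-\sum_lD_l}\prod_l(S_{l-1}-S_l)^{D_l}$ to the likelihood.

We use the composite class $\mathcal H=\mathcal H(q,\boldsymbol\alpha,\boldsymbol d,\tilde{\boldsymbol d},M)$ of [5, 12]. Its members are $g=G_q\circ\dots\circ G_0$, where $G_i$ maps a cube in $[-M,M]^{d_i}$ into the domain of the next layer, $d_0=r$ and $d_{q+1}=1$. Each component of $G_i$ depends on at most $\tilde d_i$ coordinates and has $C^{\alpha_i}$ norm at most $M$. Here $C^\alpha$ means bounded derivatives up to order $\lceil\alpha\rceil-1$, the highest being Hölder of order $\alpha-\lceil\alpha\rceil+1$. Throughout, $s=\min_i\alpha_i\ge1$.

The parameter set $\mathcal T$ consists of all $\tau$ such that $\theta$ lies in a compact set $\Theta$, $g\in\mathcal H$, $\int g=0$, and $\log\lambda$ is $M$-Lipschitz and bounded by $M$. For $\kappa\ge0$, define

$$\rho(\kappa)=\max\Big\{\max_i\frac{2\kappa+\tilde d_i}{\alpha_i},\ \max_{i<j}\frac{2\kappa+\tilde d_i/\alpha_i}{\alpha_j}\Big\}. \tag{2}$$

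Then $\rho(0)=\max_i\tilde d_i/\alpha_i$, and $\gamma_n=n^{-1/\{2+\rho(0)\}}$ is the rate in [5]. Put $\rho_1=\max\{\rho(0),1\}$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1]^r)$. Let $e_k(x)\propto\prod_i\cos(\pi k_ix_i)$, $k\in\mathbb N_0^r$, be the orthonormal cosine basis, and fix a constant $A\ge1$. A stationary process $\{X^\circ(t):t\in\mathbb R\}$ with uniform marginals has *index* $\kappa$ and *speed* $\nu$ if, for $k,k'\ne0$ and $b_k=\nu|k|^{2\kappa}$,

$$E\,e_k(X^\circ(0))e_{k'}(X^\circ(t))=1(k=k')\int e^{\mathrm ity}p_k(y)\,dy,\qquad \frac{1(|y|\le b_k/A)}{Ab_k}\le p_k(y)\le\frac A{b_k}. \tag{3}$$

In words, $e_k(X^\circ(t))$ decorrelates in time of order $1/b_k$. We assume that the law of $X$ given $(Z,U)$ is within constant factors of the law of such a process.

For examples, let $\xi$ be uniform on $[0,2]^r$ and let $V(\cdot)$ be an independent isotropic process with stationary increments. Obtain $X^\circ(t)$ by folding each coordinate of $\xi+V(t)$ into $[0,1]$ with the map $x\mapsto\operatorname{dist}(x,2\mathbb Z)$. Expanding the cosines in exponentials shows that the covariance in (3) equals $1(k=k')E\exp[\mathrm i\pi k\cdot\{V(t)-V(0)\}]$. In each of the following cases, the expectation is a fixed positive integrable function of $|k|^{2\kappa}t$, so (3) holds with $\nu=1$.

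| Process $V(t)$ | Index $\kappa$ |
|---|---|
| Linear trend $tV$ with centred Gaussian slope | $1/2$ |
| Fractional Brownian motion with Hurst index $H\ge1/2$ | $1/(2H)$ |
| Brownian motion | $1$ |
| Stable Lévy process of index $a$ | $a/2$ |

### 2.2. Estimation procedure

Split the sample into halves, with empirical measures $\mathbb P_1$ and $\mathbb P_2$. A bar denotes an average over $l=1,\dots,K$. We first estimate

$$f_0=c_0e^{g_0},\qquad c_0=E\{e^{\theta_0'Z}\Lambda_0(U_K)\}.$$

This function lies in $\mathcal F=\{ce^g:C_0^{-1}\le c\le C_0,\ g\in\mathcal H\}$ for a known constant $C_0$.

Let $\mathcal V_j$ be the space of continuous functions that are tensor-product polynomials of degree $2\lceil\max_i\alpha_i\rceil^2$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j\ominus\mathcal V_{j-1}$, with $\mathcal V_{-1}=\{0\}$. Let $H_j(\varepsilon)$ be the logarithm of the $\varepsilon$-covering number of $\Pi_j\mathcal F$ in the range of $\Pi_j$. Put

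$$\Gamma(x)=x^{-1/\{2+\rho(\kappa)\}},\qquad \sigma_j^2=\log n+\nu4^{j\kappa}/K.$$

Let $\varepsilon_j$ minimize $\varepsilon+\sigma_j\{H_j(\varepsilon)/n\}^{1/2}$ over dyadic $\varepsilon\in[1/n,1]$, and let $\mathcal C_j$ be a corresponding minimal net. Let $J$ be the least integer with $2^{-Js}\le\gamma_n+\Gamma(nK/\nu)$.

**Step 1 (pilot).** Put $h_\tau(W,l)=K\{S_{l-1}(\tau)-S_l(\tau)\}$. For each dyadic $\eta\in[n^{-1/(2+\rho_1)},1]$, take a minimal sup-norm $\eta$-net of $\{h_\tau\}$ and form all sets $\Omega=\{h-h'>4\eta\}$ with $h,h'$ in the net. With $L_\eta=\eta^{-\rho_1}+\log n$, let $\tilde\tau\in\mathcal T$ minimize, to within 1,

$$\max_{\eta,\Omega}\frac{n\eta}{L_\eta}\Big\{\big|\mathbb P_1\overline{1_\Omega(KD-h_\tau)}\big|-\frac\eta2\,\mathbb P_1\overline{1_\Omega}\Big\}. \tag{4}$$

A tilde denotes evaluation at $\tilde\tau$. Define the pseudo-responses

$$Y_l=\tilde\mu_l+1(T>U_{l-1})/\tilde S_{l-1}-1(T>U_l)/\tilde S_l.$$

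**Step 2 (linear functionals).** Let $\psi\in\mathcal V_j$ have unit norm. Divide the second half into $\lceil16\log(n|\mathcal C_j|)\rceil$ blocks of equal size $m$, discarding any remainder. Let $\hat T(\psi)$ be the median over blocks $B$ of $\mathbb P_B\sum_lR_lY_l$, where each subject has a weight vector $R\in\mathbb R^K$. The imbalance of the weights is

$$\Upsilon_\tau(W,R)=\sum_lR_l\mu_l(\tau)-e^{\theta'Z}\Lambda(U_K)\langle\psi,e^g\rangle.$$

We use one of two choices. The *population weights* are constructed from the law of $W$ in Lemma A.2. The *balancing weights* do not use this law. They are the minimizer, of least norm, of the convex function

$$\sup_{\tau\in\mathcal T}|\mathbb P_B\Upsilon_\tau(W,R)|+\big(\mathbb P_B\overline{R^2}/m\big)^{1/2}. \tag{5}$$

**Step 3 (reconstruction).** For $j\le J$, let $\hat f_j$ minimize $\max_\psi|\hat T(\psi)-\langle\psi,c\rangle|$ over $c\in\mathcal C_j$. Here $\psi$ ranges over the normalized differences of distinct members of $\mathcal C_j$. Truncate $\sum_{j\le J}\hat f_j$ to $[C_0^{-1}e^{-M},C_0e^M]$, take its logarithm and subtract the integral. The result is $\hat g$.

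**Step 4 (linear effect).** Put $M_\tau=\sum_l\mu_l(\tau)$ and $\zeta=1-1(T>U_K)e^{\tilde M}$. For a sufficiently large constant $C_1$, give the subjects of the second half vectors $Q\in\mathbb R^p$ with $|Q|\le C_1$ that minimize

$$\sup_{\tau\in\mathcal T}\Big[\big|\mathbb P_2Q(M_\tau-\tilde M)-(\theta-\tilde\theta)\big|-C_1\mathbb P_2(M_\tau-\tilde M)^2\Big]. \tag{6}$$

Set $\hat\theta=\tilde\theta+\mathbb P_2Q\zeta$ and $\hat\Sigma=\mathbb P_2QQ'\zeta^2$.

## 3. Asymptotic properties

Conditions (C1)–(C3) formalize the setting above, with gaps of order $1/K$ and $\kappa,\nu\in(0,1]$. Condition (C4) excludes degenerate classes, and (C5) concerns the linear effect. All bounds hold for $n\ge n_0$. The constants $c,C,n_0$ do not depend on $K$, $\nu$ or the particular law of $W$.

The function $\rho$ is piecewise linear. Put $\ell_n=1$ if it is differentiable at $\kappa$, as it always is when $q=0$, and $\ell_n=(\log n)^{1/2}$ otherwise.

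**Theorem 3.1.** *Under (C1)–(C3), the estimator with population weights satisfies*

$$\sup_{\tau_0\in\mathcal T}E\|\hat g-g_0\|\le C\{\gamma_n\log n+\ell_n\Gamma(nK/\nu)\}.$$

*If $n\gamma_n^4\to0$, the estimator with balancing weights satisfies the same bound.*

**Theorem 3.2.** *Under (C1)–(C4), even if the law of $W$ is known,*

$$\inf_{\hat g}\sup_{\tau_0\in\mathcal T}E\|\hat g-g_0\|\ge c\{\gamma_n+\Gamma(nK/\nu)\}.$$

Take $\nu=1$. With case II data, or any bounded $K$, the minimax rate is $\Gamma(n)$ up to the factor $\ell_n$. It is polynomially slower than $\gamma_n$. Up to logarithmic factors, the number of examinations per subject that is necessary and sufficient to recover $\gamma_n$ is

$$K_n^*=n^{\{\rho(\kappa)-\rho(0)\}/\{2+\rho(0)\}}.$$

The rate $\gamma_n$ also reappears when $\nu\to0$ fast enough, which is the time-fixed limit.

If a network is wanted as the output, $\hat g$ can be projected onto any DNN class that approximates $\mathcal H$ within $O(\gamma_n)$, such as the sparse classes in [12]. The triangle inequality preserves the bound.

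**Theorem 3.3.** *Assume (C1)–(C3), (C5) and $n\gamma_n^4\to0$. Along any sequence of parameters and designs satisfying these conditions,*

$$(n/2)^{1/2}\hat\Sigma^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I_p),$$

*and the eigenvalues of $\hat\Sigma$ lie in $[c,C]$ with probability tending to one.*

For example, consider a Lipschitz effect of one Brownian covariate with $K=2$. Then $\gamma_n=n^{-1/3}$, and Theorem 3.3 applies although the minimax rate for $g_0$ is $n^{-1/5}$.

## 4. Examination schedules

We now ask whether the loss can be avoided by choosing whom to examine and when. A *schedule with budget $nK$* sees all $n$ pairs $(Z,X)$ in advance. It repeatedly selects a subject and a time in $(0,1]$, and learns whether that subject has failed by then. Each selection may depend on all earlier outcomes and on independent randomization. The times for any one subject must increase, and at most $nK$ examinations are made, where $K$ is a positive integer.

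Let $\mathcal R(n,K)$ be the infimum of $\sup_{\mathcal T}E\|\hat g-g_0\|$ over all such schedules and all estimators. In this section, $Z$ is independent of $X$, and $X$ is a folded process from Section 2.1.

**Theorem 4.1.** *Assume (C1) and (C4), and let $V(\cdot)$ be standard Brownian motion, so that $\kappa=1$. Then*

$$c\{\gamma_n+\Gamma(nK)/\sqrt{\log n}\}\le\mathcal R(n,K)\le C\{\gamma_n\log n+\ell_n\Gamma(nK)\}.$$

*The upper bound is attained by examining everyone at the times $l/K$.*

**Theorem 4.2.** *Assume (C1) and (C4) with $q=0$, $\tilde d_0=r$ and $\alpha_0=\alpha$. Let $V(t)=tV$ with $V\sim\mathcal N(0,I_r)$. Put $\vartheta=r/(r+1)$ and*

$$\delta_{n,K}=\gamma_n+(nK^\vartheta)^{-\alpha/(2\alpha+r+\vartheta)}.$$

*Then $c\,\delta_{n,K}\le\mathcal R(n,K)\le C\delta_{n,K}\log n$. The upper bound is attained by equally spaced examinations of subjects whose speed $|V|$ is below a threshold.*

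The last schedule needs only the initial speed of each subject. For $r=\alpha=1$ and bounded $K$, the rate is $n^{-1/4}$ when everyone is examined regularly, and $n^{-2/7}$ up to a logarithm under the best schedule. The time-fixed rate is $n^{-1/3}$.

## 5. Concluding remarks

For the covariate processes studied here, interval censoring changes the exponent of the minimax rate. The size of the change is governed by the roughness of the paths and the total number of examinations. Whether individual scheduling helps depends on the covariate process.

The results have several limitations. The covariate path must be fully observed, the layers must be at least Lipschitz, and $\kappa\le1$. The estimators use $\mathcal T$, $A$, $\kappa$ and $\nu$, and they search over nets, so they establish attainability but are not practical algorithms. When $\rho(0)\ge2$, our upper bound uses the law of $W$. We do not claim that $\hat\theta$ is efficient, and we do not know whether the DNN sieve maximum likelihood estimator attains these rates.

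## Supplementary material

(C1) Model (1) holds with $\tau_0\in\mathcal T$, $\min_i\alpha_i\ge1$ and $|Z|\le A$.

(C2) $T$ and $U$ are independent given $(Z,X)$, and $1/(AK)\le U_l-U_{l-1}\le A/K$ for all $l$.

(C3) Given $(Z,U)$, the path $X$ has a density $\varpi(W)\in[1/A,A]$ with respect to the law of $X^\circ$ on $[0,1]$. The process $X^\circ$ satisfies (3) with $\kappa,\nu\in(0,1]$.

(C4) $\tilde d_i\le\min(d_0,\dots,d_i)$ for all $i$, and $M$ is sufficiently large in terms of $(q,\boldsymbol\alpha,\boldsymbol d)$.

(C5) $E\operatorname{var}(Z\mid U)\ge A^{-1}I_p$, and $\theta_0$ lies in a fixed compact subset of the interior of $\Theta$.

Condition (C4) is the one used for the lower bound in [12]. The symbols $\lesssim$ and $\asymp$ hide constants that are uniform in the sense of Section 3.

Under (C1) and (C2), $\mu_l\asymp1/K$ and $S_l\asymp1$. Moreover, $K\mu_l$ and $h_\tau$ are uniformly Lipschitz in $\tau$ for the metric

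$$d(\tau,\tau')=|\theta-\theta'|+\|g-g'\|_\infty+\|\log\lambda-\log\lambda'\|_\infty.$$

A $C^\alpha$ ball on a bounded cube of dimension $t$ has sup-norm entropy $O(\eta^{-t/\alpha})$ [16, Theorem 2.7.1]. Since the layers are Lipschitz, $\mathcal T$ has entropy $O(\eta^{-\rho_1})$.

The condition $n\gamma_n^4\to0$ is equivalent to $\rho_1<2$. In that case we use two maximal inequalities [16, Theorems 2.7.11 and 2.14.2, Lemma 3.4.2]. Let $|F_\tau|\le F$ and $|F_\tau-F_{\tau'}|\le Fd(\tau,\tau')$, and let $\mathbb P$ be the empirical measure of $m$ observations. Then

$$E\sup_\tau|(\mathbb P-E)F_\tau|\lesssim(EF^2/m)^{1/2}. \tag{7}$$

If $F$ is a constant, then also

$$E\sup_{\tau:EF_\tau^2\le\delta^2}|(\mathbb P-E)F_\tau|\lesssim m^{-1/2}\delta^{1-\rho_1/2}+m^{-1}\delta^{-\rho_1}. \tag{8}$$

**Lemma A.1.** *Every $f\in\mathcal F$ is within $C2^{-js}$ of $\mathcal V_j$. For each fixed $\kappa'\ge0$, all $j\ge0$ and all $\varepsilon\in(0,1]$,*

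$$H_j(\varepsilon)\lesssim4^{-j\kappa'}\varepsilon^{-\rho(\kappa')}.$$

*Proof.* Let $|\varphi|_w$ be the largest error, over the dyadic cubes of side $w$, of the best uniform approximation of $\varphi$ by a polynomial of the degree used in $\mathcal V_j$. This is a seminorm. Piecewise Lagrange interpolation gives $\operatorname{dist}(\varphi,\mathcal V_j)\lesssim|\varphi|_{2^{-j}}$.

A $C^a$ function of a $C^b$ map, with $b\ge1$, belongs to $C^{\min(a,b)}$. Hence $\mathcal F$ is bounded in $C^s$ and $|f|_w\lesssim w^s$, which proves the first claim.

The entropy bound for $j=0$ holds because $\mathcal V_0$ has fixed dimension. For $j\ge1$, we have $\|\Pi_j\varphi\|\lesssim|\varphi|_w$ with $w=2^{1-j}$. It therefore suffices, for $\varepsilon<1$, to cover $\mathcal F$ by $\exp\{Cw^{2\kappa'}\varepsilon^{-\rho(\kappa')}\}$ balls of $|\cdot|_w$-radius $C\varepsilon$. Write $w=\varepsilon^x$. One ball suffices if $x>1/s$, so assume $0\le x\le1/s$.

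Absorb $c\exp(\cdot)$ into the last layer. By Whitney's extension theorem [13, Chapter VI], extend every component to a function of its $\tilde d_i$ variables with bounded Hölder norm and support in a fixed cube. Cover the set of such $i$th layers in sup norm, with centres in that set, at accuracy

$$\eta=\varepsilon^{y(x)},\qquad y(x)=\{\rho(\kappa')-2\kappa'x\}\alpha_i/\tilde d_i.$$

This costs entropy $O(\eta^{-\tilde d_i/\alpha_i})=O(w^{2\kappa'}\varepsilon^{-\rho(\kappa')})$. We replace the layers by their centres one at a time, and show that each replacement changes the composite by $O(\varepsilon)$ in $|\cdot|_w$.

Put $\beta=\alpha_i$ and $a=\min_{j\ge i}\alpha_j$, so that $1\le s\le a\le\beta$. Definition (2) gives

$$y(1/\beta)\ge1,\qquad y(1/a)\ge1/a,\qquad y(1/s)\ge0. \tag{9}$$

The change is $\varphi=(G^+\circ G-G^+\circ\check G)\circ G^-$, where $G^+\in C^a$, $G^-\in C^s$, $G,\check G\in C^\beta$ and $\|G-\check G\|_\infty\le\eta$. Interpolation between the sup norm and the $C^\beta$ norm gives $\operatorname{Lip}(G-\check G)\lesssim\eta^{1-1/\beta}$.

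Let $\Phi$ be bounded in $C^b$, with $1\le b\le\beta$. On each cube, replace first $G^-$ and then $\Phi$ by a Taylor polynomial. This shows that

$$|\Phi\circ G^-|_w\lesssim w^b+\operatorname{Lip}(\Phi)w^s. \tag{10}$$

We deduce three bounds:

$$\begin{aligned}
|\varphi|_w&\lesssim\eta,\\
|\varphi|_w&\lesssim\eta w^{a-1}+w^\beta+\eta^{1-1/\beta}w^s,\\
|\varphi|_w&\lesssim w^a+\eta^{a-1}w^s+\eta^{1-1/\beta}w^s.
\end{aligned}$$

The first is immediate, and it implies the second when $a=1$. For $a>1$, write $\varphi=u\cdot v$, where

$$u=\int_0^1\nabla G^+\circ\{\check G+t(G-\check G)\}\circ G^-\,dt,\qquad v=(G-\check G)\circ G^-.$$

The factor $u$ is bounded in $C^{\min(a-1,s)}$. The factor $v$ is $O(\eta)$, and (10) applies to it with $b=\beta$. Multiplying their polynomial approximations gives the second bound. For the third, apply (10) with $b=a$ to $\Phi=G^+\circ G-G^+\circ\check G$. Its Lipschitz constant is $O(\eta^{a-1}+\eta^{1-1/\beta})$, by the chain rule if $a>1$ and trivially if $a=1$.

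Use the three bounds for $x$ in $[0,1/\beta]$, $[1/\beta,1/a]$ and $[1/a,1/s]$, respectively. The terms $\eta$, $w^\beta$ and $w^a$ are at most $\varepsilon$ where they are used. The other terms are powers of $\varepsilon$ with the exponents

- $y(x)+(a-1)x$ on $[1/\beta,1/a]$,
- $(1-1/\beta)y(x)+sx$ on $[1/\beta,1/s]$,
- $(a-1)y(x)+sx$ on $[1/a,1/s]$.

Each exponent is affine in $x$. By (9) and $s\ge1$, each is at least 1 at both endpoints. Hence $|\varphi|_w\lesssim\varepsilon$. ∎

**Lemma A.2.** *Under (C1)–(C3), for every $\psi\in\mathcal V_j$ of unit norm there are weights $R^\psi(W)$ with*

$$E\,\overline{(R^\psi)^2}\lesssim\sigma_j^2,\qquad\sup_\tau|E\Upsilon_\tau(W,R^\psi)|\lesssim1/n.$$

*Proof.* Let $L=\lceil\log_2n\rceil+1$, and let $\varsigma$ have density proportional to $(\sin t/t)^{2L}$. Its characteristic function is supported in $[-2L,2L]$. The normalizing integral is at least $2(\sin1)^{2L}\ge2^{1-L}$, so $P(|\varsigma|>2)\le2^{1-L}\le1/n$. For $k\ne0$, define

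$$\omega_k(t)=P(|t-2AL\varsigma/b_k|\le u_k),\qquad u_k=(A+1)/K+4AL/b_k.$$

Then $1-1/n\le\omega_k(t)\le1$ for $|t|\le(A+1)/K$. Also $\omega_k(t)=\int e^{\mathrm ity}\hat\omega_k(y)dy$, where $\hat\omega_k$ is real and supported in $|y|\le b_k/A$. By (3) and Plancherel's identity,

$$\int\hat\omega_k^2/p_k\lesssim b_ku_k\lesssim b_k/K+\log n.$$

Fix $t_0$. The correspondence $e_k(X^\circ(t))\leftrightarrow e^{\mathrm ity}$ extends to an isometry from the closed span of these variables onto $L^2(p_k)$. Let $a_k$ be the real part of the variable corresponding to $e^{\mathrm it_0y}\hat\omega_k/p_k$. Then

$$E\,a_ke_k(X^\circ(t))=\omega_k(t-t_0),\qquad Ea_k^2\lesssim b_k/K+\log n.$$

The spans for different $k$ are orthogonal to each other and to constants.

Put $\psi_k=\langle\psi,e_k\rangle$ and $F_{t_0}=\psi_0+\sum_{k\ne0}\psi_ka_k$. Since $\psi$ is a continuous piecewise polynomial, $\sum_k|k|^2\psi_k^2\lesssim\|\nabla\psi\|^2\lesssim4^j$. Jensen's inequality gives $\sum_kb_k\psi_k^2\lesssim\nu4^{j\kappa}$, and so $EF_{t_0}^2\lesssim\sigma_j^2$. Moreover, for $\varphi\in L^2$,

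$$|E\,F_{t_0}\varphi(X^\circ(t))-\langle\psi,\varphi\rangle|\le\|\varphi\|/n\quad\text{if }|t-t_0|\le(A+1)/K. \tag{11}$$

Replace $F_{t_0}$ by its conditional expectation given the path on $[0,1]$. This preserves the moment bound, and it preserves (11) for $t\in[0,1]$. Set

$$R_l^\psi=F_{t_l}(X)/\varpi(W),\qquad t_l=\lfloor KU_{l-1}\rfloor/K.$$

The first claim follows from (C3). For the second, condition on $(Z,U)$ and apply (11) with $\varphi=e^g$. Then multiply by $\lambda(t)e^{\theta'Z}$, integrate over $I_l$ and sum over $l$. ∎

**Lemma A.3.** *Put $r_n=(\gamma_n^2+n^{-1/2})\sqrt{\log n}$. Under (C1) and (C2), with probability at least $1-1/n$,*

$$E_W\overline{(\tilde h-h_{\tau_0})^2}\lesssim n^{-2/(2+\rho_1)},\qquad E_W\overline{(\tilde h-h_{\tau_0})^4}\lesssim r_n^2.$$

*Proof.* Given $W$, the variable $\overline{1_\Omega KD}$ is Bernoulli with mean $\overline{1_\Omega h_{\tau_0}}\lesssim\overline{1_\Omega}$. There are $\exp\{O(L_\eta)\}$ sets at level $\eta$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/n$. Criterion (4) is at most $C$ at $\tau_0$, and for all $\eta$ and $\Omega$,

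$$E\,\overline{1_\Omega}\le2\mathbb P_1\overline{1_\Omega}+CL_\eta/n.$$

Choose net points $h,h'$ within $\eta$ of $\tilde h,h_{\tau_0}$. The corresponding $\Omega$ contains $\{\tilde h-h_{\tau_0}>6\eta\}$, and $\tilde h-h_{\tau_0}>2\eta$ on $\Omega$. Since (4) is bounded above at both $\tilde\tau$ and $\tau_0$,

$$2\eta\,\mathbb P_1\overline{1_\Omega}\le\mathbb P_1\overline{1_\Omega(\tilde h-h_{\tau_0})}\le\eta\,\mathbb P_1\overline{1_\Omega}+CL_\eta/(n\eta).$$

The same argument applies with the two functions exchanged. Therefore

$$E_W\overline{1(|\tilde h-h_{\tau_0}|>6\eta)}\lesssim L_\eta/(n\eta^2).$$

Put $\eta_0=n^{-1/(2+\rho_1)}$. As $h_\tau$ is bounded, the $b$th absolute moment is $O(\eta_0^b+\sum_\eta\eta^{b-2}L_\eta/n)$. For $b=2$ this is $O(\eta_0^2)$. For $b=4$ it is $O\{(\eta_0^4+1/n)\log n\}=O(r_n^2)$. ∎

**Proof of Theorem 3.1.** Condition on a first half for which the bounds of Lemma A.3 hold.

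*Pseudo-responses.* Put $v_l=\mu_l(\tau_0)-\tilde\mu_l$ and $\Delta_l=|\tilde h-h_{\tau_0}|(W,l)$. Direct calculation gives

$$\varrho_l:=E(Y_l\mid W)-\mu_l(\tau_0)=\{S_{l-1}(\tau_0)/\tilde S_{l-1}\}(1-e^{-v_l})-v_l.$$

We have $|S_l(\tau_0)-\tilde S_l|\le\overline\Delta$ and $\mu_l=-\log\{1-h_\tau/(KS_{l-1})\}$, so $K|v_l|\lesssim\Delta_l+\overline\Delta$. It follows that $K|\varrho_l|\lesssim(\Delta_l+\overline\Delta)^2$, and hence

$$E\,\overline{(K\varrho)^2}\lesssim r_n^2. \tag{12}$$

Also $|Y_l|\lesssim D_l+1/K$, and at most one $D_l$ is nonzero. Thus $\operatorname{var}(\sum_lR_lY_l\mid W)\lesssim\overline{R^2}$ for any fixed $R$.

*Linear functionals.* Both choices of weights satisfy

$$E(\mathbb P_B\overline{R^2})^{1/2}\lesssim\sigma_j,\qquad E|\mathbb P_B\Upsilon_{\tau_0}(W,R)|\lesssim\sigma_j/\sqrt m. \tag{13}$$

For population weights, this follows from Lemma A.2 and a variance calculation. For balancing weights, apply (7) to $\Upsilon_\tau(W,R^\psi)$ with $F^2=C\{1+\overline{(R^\psi)^2}\}$. Criterion (5) then has expectation $O(\sigma_j/\sqrt m)$ at $R^\psi$, and hence also at its minimizer.

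The error of one block estimate of $\langle\psi,f_0\rangle$ is

$$\mathbb P_B\sum_lR_l\{Y_l-E(Y_l\mid W)\}+\mathbb P_B\sum_lR_l\varrho_l+\mathbb P_B\Upsilon_{\tau_0}+\langle\psi,e^{g_0}\rangle(\mathbb P_B-E)e^{\theta_0'Z}\Lambda_0(U_K).$$

The weights depend only on the $W$'s in the block. So the first, third and fourth terms have mean absolute value $O(\sigma_j/\sqrt m)$. The second is bounded by $(\mathbb P_B\overline{R^2})^{1/2}\{\mathbb P_B\overline{(K\varrho)^2}\}^{1/2}$. By (12), (13) and Markov's inequality, the error is $O\{\sigma_j(m^{-1/2}+r_n)\}$ with probability at least $3/4$.

The blocks are independent. By Hoeffding's inequality, their median violates this bound with probability at most $(n|\mathcal C_j|)^{-2}$. The bounds below give $H_j(\varepsilon_j)=o(n)$, so the blocks are nonempty. Since $J\lesssim\log n$, with probability $1-O(1/n)$ all functionals used in Step 3 satisfy

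$$|\hat T(\psi)-\langle\psi,f_0\rangle|\le t_j:=C\sigma_j[\{H_j(\varepsilon_j)/n\}^{1/2}+r_n].$$

Let $c^*\in\mathcal C_j$ be within $\varepsilon_j$ of $\Pi_jf_0$. The criterion in Step 3 is at most $t_j+\varepsilon_j$ at $c^*$, and hence at $\hat f_j$. Taking $\psi$ proportional to $\hat f_j-c^*$ gives

$$\|\hat f_j-\Pi_jf_0\|\le2t_j+3\varepsilon_j.$$

*Summation over levels.* Write $x=nK/\nu$ and $\Gamma=\Gamma(x)$, and define

$$\varepsilon_j(\kappa')=\{4^{j(\kappa-\kappa')}/x\}^{1/\{2+\rho(\kappa')\}}.$$

Apply Lemma A.1 with the exponents $0$ and $\kappa'$ to the two parts of $\sigma_j^2$. Whenever $\varepsilon_j(\kappa')\le1$, the definition of $\varepsilon_j$ gives

$$\varepsilon_j+\sigma_j\{H_j(\varepsilon_j)/n\}^{1/2}\lesssim(\log n/n)^{1/\{2+\rho(0)\}}+\varepsilon_j(\kappa').$$

The squares of the first term on the right sum to $O(\gamma_n^2\log^2n)$. With $\kappa'=\kappa$, the squares of the second sum to $O(\Gamma^2\log n)$.

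If $\rho$ is differentiable at $\kappa$, it is affine on some interval $[\kappa-\delta,\kappa+\delta]$, with slope $2/\alpha_*$, say. Then

$$\varepsilon_j(\kappa\pm\delta)=\Gamma\,(2^{-j}/\Gamma^{1/\alpha_*})^{\pm2\delta/\{2+\rho(\kappa\pm\delta)\}}.$$

The smaller of the two is at most $\Gamma$ and decays geometrically on both sides of $2^{-j}=\Gamma^{1/\alpha_*}$. Its squares therefore sum to $O(\Gamma^2)$.

The remaining terms satisfy

$$r_n\Big(\sum_{j\le J}\sigma_j^2\Big)^{1/2}\lesssim r_n\log n+(\gamma_n+\Gamma)^{-\kappa/s}(\gamma_n^2+x^{-1/2})\sqrt{\log n}\lesssim\gamma_n\sqrt{\log n}+\Gamma.$$

Here we used $\kappa\le s$, $x^{-1/2}=\Gamma^{1+\rho(\kappa)/2}$, $\rho(\kappa)\ge(2\kappa+1)/s$ and $x\ge n$.

The levels are orthogonal, and those above $J$ contribute $O(\gamma_n+\Gamma)$ by Lemma A.1. Truncation, the logarithm and centring increase the error by at most a constant factor. The exceptional event contributes $O(1/n)$ because $\hat g$ is bounded. ∎

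The lower bounds share one construction. Call $(a,D)$ *admissible* if it equals $(\alpha_i,\tilde d_i)$, or $(\alpha_j,\tilde d_i/\alpha_i)$ with $i<j$ and $\alpha_i>1$. Then $\rho(\kappa)$ is the maximum of $(2\kappa+D)/a$ over admissible pairs. Indeed, when $\alpha_i=1$, the second term in (2) is dominated by the first.

**Lemma A.4.** *Assume (C1) and (C4), and let $(a,D)$ be admissible. Along a sequence $w\to0$ whose successive ratios tend to one, put $\varepsilon=w^a$ and $m=w^{-D}$. There are $m$ disjoint cells of volume $1/m$, indexed by $z$, and functions*

$$\varphi_z=\varepsilon(w^2\nabla^2\Psi_z+w\check\Psi_z),\qquad|\varphi_z|/\varepsilon+|\Psi_z|+w|\nabla\Psi_z|+|\check\Psi_z|\lesssim1, \tag{14}$$

*where $\nabla^2$ is the Laplacian. The cells are cubes in the first $\tilde d_i$ coordinates. The functions $\Psi_z,\check\Psi_z$ are smooth, depend only on those coordinates, and have compact support inside cube $z$.*

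*There are also parameters in $\mathcal T$, indexed by $\omega\in\{0,1\}^m$, with the following property. For any schedule, let*

$$\mathcal I=\max_\omega E_\omega\sum_I\frac1{|I|}\sum_z\Big(\int_I\varphi_z(X(t))dt\Big)^2.$$

*Here $I$ runs over the intervals from time $0$ or one examination to the next examination of the same subject, and $X$ is that subject's path. If $\mathcal I\le cm$ for a sufficiently small $c$, every estimator has maximum risk at least $c'\varepsilon$.*

*Proof.* Put $t=\tilde d_i$ and $m=N^t$ for a large integer $N$. Let $\chi$ be smooth, compactly supported in $(0,1)^t$ and equal to 1 on $[1/4,3/4]^t$. Put $\chi_z(x)=\chi(Nx_{1:t}-z)$ for $z\in\{0,\dots,N-1\}^t$.

For a pair of the first kind, take $w=1/N$, $\Psi_z=\chi_z$, $\check\Psi_z=0$ and $f_\omega=1+\sum_z\omega_z\varphi_z$. Then $\log f_\omega$ is bounded in $C^a$, and we place it in layer $i$.

For a pair of the second kind, take $w=N^{-\alpha_i}$ and

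$$f_\omega(x)=1+\varepsilon\sin\Big\{x_1/w+\pi\sum_z\omega_z\chi_z(x)\Big\}.$$

Layer $i$ computes $x_1+\pi w\sum_z\omega_z\chi_z$, which is bounded in $C^{\alpha_i}$. Layer $j$ computes $y\mapsto\log\{1+w^a\sin(y/w)\}$, which is bounded in $C^a$. In both constructions, the other layers pass on the required coordinates, as (C4) permits.

In the second construction, switching on $\omega_z$ adds $\varphi_z=\varepsilon\operatorname{Im}(e^{\mathrm ix_1/w}B_z)$ to $f_\omega$, where $B_z=e^{\mathrm i\pi\chi_z}-1$. With $\mathcal L=2\mathrm iw\partial_1+w^2\nabla^2$, we have

$$w^2\nabla^2(e^{\mathrm ix_1/w}B)=-e^{\mathrm ix_1/w}(1-\mathcal L)B.$$

Take $\Psi_z=-\operatorname{Im}(e^{\mathrm ix_1/w}\sum_{l<L}\mathcal L^lB_z)$ for a fixed integer $L\ge\alpha_i/(\alpha_i-1)$. Since $|\mathcal L^LB_z|\lesssim(Nw)^L\le w$, (14) holds.

In both constructions, $\|\varphi_z\|^2\gtrsim\varepsilon^2/m$. In the second, this is because $\varphi_z=-2\varepsilon\sin(x_1/w)$ where $\chi_z=1$, and $Nw\to0$. Also $c_\omega:=\int\log f_\omega=O(\varepsilon w+\varepsilon^2)=o(\varepsilon)$. Fix $\theta$, and take $g_\omega=\log f_\omega-c_\omega$ and $\lambda=e^{c_\omega}$. The hazard is then $e^{\theta'Z}f_\omega(X(t))$.

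Condition on the covariates and the earlier outcomes. An examination of a subject not yet known to have failed gives a Bernoulli variable with mean $1-e^{-\mu}$, where $\mu\asymp|I|$ is the hazard integrated over $I$. Other examinations carry no information. Let $\omega^z$ be $\omega$ with coordinate $z$ switched. The chain rule and the chi-squared bound on Bernoulli divergences give

$$\sum_zKL(P_\omega,P_{\omega^z})\lesssim\mathcal I.$$

For small $c$, Pinsker's inequality bounds the average total variation distance between neighbours by $1/2$. So any estimator of $\omega$ gets at least a quarter of the coordinates wrong on average.

Given $\hat g$, estimate $\omega_z$ by the nearer of the two possible restrictions of $\log f_\omega$ to cell $z$. If a fraction $u$ of the coordinates is wrong, then $\|\hat g-\log f_\omega\|\gtrsim\varepsilon\sqrt u\ge\varepsilon u$. Since $c_\omega=o(\varepsilon)$, the claim follows. ∎

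Choosing $w$ so that $x\varepsilon^2w^b$ is a small multiple of $m$ gives, for fixed $b\ge0$ and large $x$,

$$\mathcal I\lesssim x\varepsilon^2w^b\quad\Longrightarrow\quad\text{maximum risk}\gtrsim x^{-a/(2a+b+D)}. \tag{15}$$

Let $o_z(I)$ be the time that the path spends in cell $z$ during $I$. Since $\sum_zo_z(I)\le|I|$,

$$\frac1{|I|}\sum_z\Big(\int_I\varphi_z(X(t))dt\Big)^2\lesssim\varepsilon^2\max_zo_z(I)\le\varepsilon^2|I|. \tag{16}$$

Thus $\mathcal I\lesssim n\varepsilon^2$ for every schedule. By (15), this proves the term $\gamma_n$ in all three lower bounds.

**Proof of Theorem 3.2.** Put $\varphi_{zk}=\langle\varphi_z,e_k\rangle$. Integration by parts in (14) gives

$$|\langle\varphi_z,\psi\rangle|\lesssim\varepsilon wm^{-1/2}(\|\psi\|+\|\nabla\psi\|).$$

By duality, $\sum_k\varphi_{zk}^2/(1+|k|^2)\lesssim\varepsilon^2w^2/m$. Together with $\|\varphi_z\|^2\lesssim\varepsilon^2/m$ and Hölder's inequality, this yields

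$$\sum_k\varphi_{zk}^2(1+|k|^2)^{-\kappa}\lesssim\varepsilon^2w^{2\kappa}/m.$$

By (C3) and Plancherel's identity,

$$E\Big[\frac1{|I_l|}\Big(\int_{I_l}\varphi_z(X(t))dt\Big)^2\,\Big|\,Z,U\Big]\lesssim\varphi_{z0}^2+\sum_{k\ne0}\frac{\varphi_{zk}^2}{b_k}\lesssim\frac{\varepsilon^2w^{2\kappa}}{\nu m}.$$

Hence $\mathcal I\lesssim(nK/\nu)\varepsilon^2w^{2\kappa}$. Apply (15) to an admissible pair attaining $\rho(\kappa)$. ∎

**Proof of Theorem 3.3.** Condition on a first half satisfying Lemma A.3. Put

$$\delta_\tau^2=E(M_\tau-\tilde M)^2,\qquad a_\tau(U)=\log\Big\{\Lambda(U_K)\int e^g\Big\}.$$

By (C3), $E(M_\tau/\varpi\mid Z,U)=\exp\{\theta'Z+a_\tau(U)\}$. Jensen's inequality and (C5) then give

$$|\theta-\tilde\theta|^2+E(a_\tau-\tilde a)^2\lesssim\delta_\tau^2. \tag{17}$$

Since $|M_{\tau_0}-\tilde M|\lesssim\overline\Delta$ and $\rho_1<2$, Lemma A.3 gives $\delta_{\tau_0}^2=o(n^{-1/2})$. In particular, $\tilde\theta-\theta_0\to0$.

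Consider the bounded weights

$$Q^*=[E\{\operatorname{var}(Z\mid U)e^{\tilde a(U)}\}]^{-1}\{Z-E(Z\mid U)\}e^{-\tilde\theta'Z}/\varpi.$$

They satisfy $EQ^*\tilde M=0$. Expanding $e^{(\theta-\tilde\theta)'Z}$ and using (17), we obtain

$$|EQ^*(M_\tau-\tilde M)-(\theta-\tilde\theta)|\le C\delta_\tau^2.$$

For large $C_1$, the weights $Q^*$ are feasible, and the value of (6) at $Q^*$ is at most

$$\sup_\tau\big[|(\mathbb P_2-E)Q^*(M_\tau-\tilde M)|+C_1|(\mathbb P_2-E)(M_\tau-\tilde M)^2|-\delta_\tau^2\big].$$

By (7), with probability tending to one the bracket is negative whenever $\delta_\tau>n^{-1/8}$. By (8), its supremum over the other $\tau$ is $o_p(n^{-1/2})$. So the minimum of (6) is $o_p(n^{-1/2})$.

Take $\tau=\tau_0$ in (6), and note that $E(\zeta\mid W)=M_{\tau_0}-\tilde M+O\{(M_{\tau_0}-\tilde M)^2\}$. This gives

$$\hat\theta-\theta_0=\mathbb P_2Q\{\zeta-E(\zeta\mid W)\}+o_p(n^{-1/2}).$$

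Next take $\tau=(\tilde\theta+\delta v,\tilde g,\tilde\lambda)$ in (6), where $|v|=1$ and $\delta$ is a small constant. Uniformly in $v$,

$$\delta-C\delta^2-o_p(1)\le C\delta\,\mathbb P_2|v'Q|.$$

Since $\operatorname{var}(\zeta\mid W)\asymp1$, the eigenvalues of $\mathbb P_2QQ'\operatorname{var}(\zeta\mid W)$ lie in $[c,C]$ with probability tending to one. This matrix differs from $\hat\Sigma$ by $o_p(1)$, because $E\{E(\zeta\mid W)^2\}\to0$. Given the $W$'s, the summands in the expansion are independent, centred and bounded. Lyapunov's theorem completes the proof. ∎

**Proof of Theorem 4.1.** The upper bound is Theorem 3.1. For the lower bound, note that $\Psi_z$ composed with the folding map is smooth on $\mathbb R^r$. For $I=(u,v]$, Itô's formula gives

$$\int_I\nabla^2\Psi_z(X(t))dt=2\{\Psi_z(X(v))-\Psi_z(X(u))\}-2\{N_z(v)-N_z(u)\}.$$

Here $N_z$ is a continuous martingale whose quadratic variation over $I$ is $O(w^{-2}o_z(I))$.

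For a Brownian motion $B$ and $t_*\ge\delta>0$, a grid of mesh $\delta$ and the reflection principle give

$$P\Big(\sup_{0\le u<v\le t_*}\frac{(B_v-B_u)^2}{v-u+\delta}>x\Big)\le C(t_*/\delta)^2e^{-x/C}.$$

Represent each $N_z$ as a time-changed Brownian motion. Apply this bound with $t_*=Cw^{-2}$ and $\delta=1/m$, and take a union over subjects and cells. We obtain a variable $\Xi\ge1$ with $E\Xi\lesssim\log(n/w)$ such that, simultaneously for all subjects, cells and intervals,

$$\{N_z(v)-N_z(u)\}^2\le\Xi\{w^{-2}o_z(I)+1/m\}.$$

At most two cells contribute endpoint terms in Itô's formula. Hence (14) yields

$$\sum_z\Big(\int_I\varphi_z(X(t))dt\Big)^2\lesssim\varepsilon^2\{\Xi(w^2|I|+w^4)+w^2|I|^2\}.$$

Use this when $|I|\ge w^2$, and (16) otherwise. Every examination then contributes $O(\varepsilon^2w^2\Xi)$, however it was selected. Therefore

$$\mathcal I\lesssim nK\varepsilon^2w^2\log(n/w).$$

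Apply Lemma A.4 to a pair attaining $\rho(1)$, with $w^{-(2a+2+D)}$ a large multiple of $nK\log(nK)$. The risk is at least

$$c\,\Gamma\{nK\log(nK)\}\ge c\,\Gamma(nK)/\sqrt{\log(nK)}.$$

If $K\le K_n^*$, then $\log(nK)\lesssim\log n$. Otherwise $\Gamma(nK)\le\gamma_n$, and the bound $c\gamma_n$ suffices. ∎

**Proof of Theorem 4.2.** For the lower bound, use the pair $(\alpha,r)$, whose cells have side $w$. Following the fastest coordinate of the folded path shows that $o_z(I)\lesssim w|I|+w/|V|$.

Let $\nu\in(0,1]$, so that $P(|V|\le\nu)\asymp\nu^r$. In (16), use the bound $\varepsilon^2|I|$ for subjects with $|V|\le\nu$ and the occupation bound for the others. This gives

$$\mathcal I\lesssim n\varepsilon^2(\nu^r+w+Kw/\nu).$$

If $Kw\le1$, the choice $\nu=(Kw)^{1/(r+1)}$ yields $\mathcal I\lesssim n\varepsilon^2(Kw)^\vartheta$. If $Kw>1$, the same bound follows from $\mathcal I\lesssim n\varepsilon^2$. Now apply (15) with $x=nK^\vartheta$ and $b=\vartheta$.

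For the upper bound, define $w$ by $nw^{2\alpha+r}(Kw)^\vartheta=1$. If $Kw>1$, then $K>n^{1/(2\alpha+r)}=K_n^*$. In this case examine everyone at the times $l/K$, and Theorem 3.1 gives risk $O(\gamma_n\log n)$.

If $Kw\le1$, put $\nu=(Kw)^{1/(r+1)}$ and

$$n'=\lfloor nP(|V|\le\nu)/2\rfloor\asymp w^{-(2\alpha+r)}.$$

Select the first $n'$ subjects with $|V|\le\nu$, and give each $K'=\lfloor nK/n'\rfloor$ equally spaced examinations. There are enough such subjects except with probability $e^{-cn'}$, in which case set $\hat g=0$.

The selected subjects are independent draws from the law conditioned on $|V|\le\nu$. Under this law, the density of $V_1$ is $O(1/\nu)$ everywhere and at least $c/\nu$ on $[-\nu/2,\nu/2]$. Since $p_k$ is the density of $\pi|k|V_1$, (3) holds with index $1/2$, speed $\nu$ and a constant $A$ independent of $\nu$. Finally,

$$n'K'/\nu\asymp nK/\nu=w^{-(2\alpha+r+1)}.$$

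Theorem 3.1, applied to the selected subjects, gives risk $O(w^\alpha\log n)=O(\delta_{n,K}\log n)$. ∎
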